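\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\maxroot}{max\,root}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Principal submatrices of nonnegative matrices and interlacing families without real roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ravichandran showed that every Hermitian $n\times n$ matrix has an $m\times m$ principal submatrix whose top eigenvalue is at most the largest root of the $(n-m)$th derivative of its characteristic polynomial. We prove the same for every entrywise nonnegative matrix, although the polynomials involved need not be real rooted. The submatrix is found greedily, and the barrier estimate for the root survives as well. We then prove a partition theorem of Kadison--Singer type for nonnegative matrices. Its constant is optimal for two classes, and within a factor $2$ of optimal for any number of classes. The results apply to Markov chains with no assumption of reversibility, and to directed graphs without short cycles.
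\end{abstract}

\section{Introduction}

The method of interlacing families of Marcus, Spielman and Srivastava \cite{MSS1,MSS2} finds, in a large family of matrices, one whose top eigenvalue is bounded by the largest root of the average characteristic polynomial. Ravichandran \cite{Rav} applied it to principal submatrices. Write $\chi[A]$ for the characteristic polynomial of $A$, $A[S]$ for the principal submatrix with rows and columns in $S$, and $\lambda(A)$ for the largest real part of an eigenvalue of $A$. The empty matrix has $\lambda=-\infty$. Throughout, $\maxroot$ means the largest \emph{real} root.

\begin{theorem}[Ravichandran]\label{thm:rav}
If $A\in M_n(\mathbb C)$ is Hermitian and $1\le m\le n$, there is a set $S\subset[n]$ of size $m$ with
$\lambda(A[S])\le\maxroot\chi^{(n-m)}[A]$.
\end{theorem}

The proof rests on Cauchy's interlacing theorem, and some hypothesis on $A$ is certainly needed. The $2\times2$ principal submatrices of
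\[
\begin{pmatrix}-4&1&1\\5&0&1\\-15&-4&4\end{pmatrix}
\]
have real spectra with top eigenvalues $1,1,2$, while $\chi'=3x^2-2$ has largest root less than $1$.

The second half of \cite{Rav} studies derivatives of polynomials with complex roots, but draws no conclusion about submatrices from them. Its test polynomials $(z^2-1)^N$ and $(z^3-1)^N$ are both characteristic polynomials of permutation matrices. This suggests a question that we have not seen asked: \emph{does Theorem \ref{thm:rav} hold for Perron roots?}

Call a real matrix \emph{essentially nonnegative} if its off-diagonal entries are nonnegative. For such a matrix $\lambda(A)$ is an eigenvalue, and it is the spectral radius when $A$ is nonnegative. The other eigenvalues are typically complex, so there is no interlacing in the usual sense. Nevertheless, the answer is yes.

\begin{theorem}\label{thm:select}
Let $A\in M_n(\R)$ be essentially nonnegative and let $1\le m\le n$. Then
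\[
\min_{|S|=m}\lambda(A[S])\ \le\ \maxroot\chi^{(n-m)}[A]\ \le\ \max_{|S|=m}\lambda(A[S]).
\]
A set $S$ satisfying the first inequality can be found by deleting indices greedily.
\end{theorem}

The case $m=n-1$ can be read off from a separation theorem of Hall and Porsching \cite{HP}. One cannot iterate that case by passing to a nonnegative matrix with characteristic polynomial $\chi'[A]/n$. Johnson conjectured that such a matrix exists (see \cite{HMPT}), but this is false \cite{CS}.

The root in Theorem \ref{thm:select} obeys the same barrier estimate as in the real rooted case. The result is a restricted invertibility principle for the $M$-matrix $bI-A$.

\begin{theorem}\label{thm:barrier}
Let $A\in M_n(\R)$ be essentially nonnegative, $b>\lambda(A)$ and $0\le k<n$. Then
\[
\maxroot\chi^{(k)}[A]\ \le\ b-\frac{k+1}{\Tr\,(bI-A)^{-1}} .
\]
In particular, some principal submatrix of size $n-k$ has $\lambda$ at most the right hand side.
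\end{theorem}

The Kadison--Singer problem differs from restricted invertibility in asking for a partition into good sets, under a hypothesis on each diagonal entry in place of the trace. We prove such a statement too, and each class may be tested against a matrix of its own.

\begin{theorem}\label{thm:KS}
Let $r\ge2$, let $A_1,\dots,A_r\in M_n(\R)$ be essentially nonnegative, and let $b>\max_j\lambda(A_j)$. Suppose that all diagonal entries of the matrices $(bI-A_j)^{-1}$ are at most $\varepsilon$. Then there is a partition $[n]=T_1\sqcup\dots\sqcup T_r$, with empty classes allowed, such that
\[
\lambda\bigl(A_j[\,[n]\setminus T_j]\bigr)\ <\ b-\frac1{2(r-1)\,\varepsilon},\qquad j=1,\dots,r .
\]
\end{theorem}

The constant $\frac1{2(r-1)}$ cannot be replaced by anything larger than $\frac1r$, even when the matrices are equal. It is therefore optimal for $r=2$. For comparison, the Hermitian statement with $r=2$ and this constant would imply that every projection with diagonal entries below $\frac12$ can be paved by two blocks of norm less than $1$. The barrier argument of Bownik, Casazza, Marcus and Speegle \cite{BCMS} reaches $\frac14$.

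Here are two applications. Let $Q$ be the generator of a continuous time Markov chain on $[n]$. The \emph{escape rate} of a set $T$ is $\kappa(T)=-\lambda(Q[\,[n]\setminus T])$. From the worst starting state, the probability of avoiding $T$ up to time $t$ is $e^{-\kappa(T)t+o(t)}$. For $q>0$, let $\pi_q(i)$ be the probability that the chain started at $i$ is at $i$ at an independent exponential time of rate $q$.

\begin{corollary}\label{cor:markov}
For every finite Markov chain and every $q>0$, there is a set $T$ with $|T|<2\sum_i\pi_q(i)$ and $\kappa(T)\ge q$. If $r\ge2$ and $\pi_q(i)\le\frac1{4(r-1)}$ for all $i$, the states can be partitioned into $r$ sets, each with escape rate greater than $q$.
\end{corollary}

For an integer $g\ge2$ and $\frac1g<c<1$, put
\[
\gamma_g(c)=(gc)^{1/g}\left(\frac{g(1-c)}{g-1}\right)^{1-1/g}.
\]
This is less than $1$ by the AM--GM inequality, and it tends to $1-c$ as $g\to\infty$. For $g=2$ it is the quantity $2\sqrt{c-c^2}$ of \cite{Rav}.

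\begin{corollary}\label{cor:girth}
Let $A$ be a nonnegative $n\times n$ matrix of spectral radius at most $1$ whose directed graph has no cycle of length less than $g$.
\begin{enumerate}
\item For $\frac1g<c<1$, one can delete $\lfloor cn\rfloor$ vertices so that the spectral radius becomes at most $\gamma_g(c)$.
\item If $r\ge2$ and $g>2r-2$, the vertices can be partitioned into $r$ classes so that deleting any one class brings the spectral radius below $\gamma_g\bigl(\frac1{2r-2}\bigr)$.
\end{enumerate}
\end{corollary}

\begin{remark}
One might try to apply the Hermitian theorems to $H=(A+A^{\mathsf T})/2$, since $\lambda(A[S])\le\lambda(H[S])$. This loses the order of magnitude. Let $A$ be the directed $n$-cycle. Deleting any $cn$ vertices from $H$ leaves a path on at least $c^{-1}-1$ vertices, so that $\lambda(H[S])\ge\cos\pi c=1-O(c^2)$. Corollary \ref{cor:girth} gives $1-c+o(1)$ for all matrices of large girth, and for the cycle itself Theorem \ref{thm:select} gives the exact answer $0$.
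\end{remark}

\begin{remark}
Our substitute for real stability is the class of ideal G\aa rding polynomials of Fang and Ma \cite{FM1,FM2}. They showed that it contains $\det(\diag(x)-A)$ for nonnegative $A$, and they established its closure and concavity properties. In particular, the existence of a real root in Theorem \ref{thm:select} follows from their work. Section \ref{sec:garding} and Lemma \ref{lem:slope} give short proofs of the part of their theory that we use. What we add is the selection principle, Theorem \ref{thm:family}, and the estimates of Sections \ref{sec:barrier}--\ref{sec:opt}.

Paving of nonnegative matrices in norm is elementary \cite{BHKW}. It bounds the blocks $A[T_j]$, whereas Theorem \ref{thm:KS} bounds their much larger complements.
\end{remark}

\section{G\aa rding polynomials}\label{sec:garding}

Let $V$ be a finite set. Multivariate polynomials will be real and multi-affine in the variables $x_i$, $i\in V$. We view them as functions on $\R^V$ even when some variables are absent. For $I\subset V$ we write $D_I=\sum_{i\in I}\partial_i$ and $\partial^I=\prod_{i\in I}\partial_i$. The indicator vector of $I$ is $\one_I$, and $\one=\one_V$.

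A subset of $\R^V$ is \emph{increasing} if it is closed under adding nonnegative vectors. A polynomial $f$ is \emph{ideal} if there is a nonempty, open, convex, increasing set $\C(f)$ such that $f>0$ on $\C(f)$ and $f=0$ on its boundary. We record four immediate consequences.

\begin{enumerate}
\item[(a)] $\C(f)$ is a connected component of $\{f>0\}$. Any two nonempty increasing sets meet, so $\C(f)$ is unique, and it contains every connected increasing set on which $f>0$.
\item[(b)] If $y\in\overline{\C(f)}$, then $y+t\one\in\C(f)$ for $t>0$. If also $f(y)>0$, then $y\in\C(f)$.
\item[(c)] If $f$ and $g$ are ideal and involve disjoint variables, then $fg$ is ideal and $\C(fg)=\C(f)\cap\C(g)$.
\item[(d)] If $f$ is ideal and nonconstant, then $t\one\in\C(f)$ exactly when $t>\maxroot f(t\one)$, and this root exists. Indeed, $\C(f)$ cannot contain the whole line $\R\one$: it would then be $\R^V$, and a multi-affine polynomial that is positive everywhere is constant.
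\end{enumerate}

We need two kinds of examples. The first is a homogeneous real stable polynomial $q\ne0$ with nonnegative coefficients, such as an elementary symmetric polynomial. By G\aa rding's theorem \cite{Gar}, the component of $\{q>0\}$ containing the positive orthant is a convex cone. Hence $q$ is ideal. The second is the following.

\begin{lemma}\label{lem:det}
If $A$ is essentially nonnegative, then $f_A(x)=\det(\diag(x)-A)$ is ideal, and
$\C(f_A)=\{x:\lambda(A-\diag(x))<0\}$.
\end{lemma}

\begin{proof}
The function $x\mapsto\lambda(A-\diag(x))$ is continuous. It is nonincreasing by Perron--Frobenius theory, and it is convex by Cohen's theorem \cite{Coh}. So the given set is open, increasing and convex, and it is clearly nonempty. On it, the real matrix $\diag(x)-A$ has all its eigenvalues in the open right half plane, so $f_A>0$. On its boundary, $0$ is an eigenvalue.
\end{proof}

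Ideal polynomials can be recognized one variable at a time.

\begin{lemma}\label{lem:one}
Let $f=ax_i+b$, where $a\ne0$ and $b$ do not involve $x_i$. Then $f$ is ideal if and only if $a$ is ideal and $b/a$ is concave and nondecreasing on $\C(a)$. In that case
\begin{equation}\label{eq:sylvester}
\C(f)=\{x\in\C(\partial_if): f(x)>0\}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $f$ is ideal. Let $\Omega=\C(f)+\R e_i$, which is open, convex and increasing. Letting $x_i\to\infty$ shows that $a\ge0$ on $\Omega$. The value of $a$ at the centre of a coordinate cube is the mean of its values at the vertices, and these values determine $a$. Since $a\neq0$, it follows that $a>0$ on $\Omega$.

Each line in $\Omega$ parallel to $e_i$ therefore meets $\C(f)$ in a half line whose endpoint is the zero of $f$ on that line. Hence $\C(f)=\{x\in\Omega:f(x)>0\}$.

Suppose that $a(x)>0$ at some $x\in\partial\Omega$. After increasing $x_i$ we may assume that $f(x)>0$. The nearby points of $\Omega$ then lie in $\C(f)$, so $x\in\partial\C(f)$, which is impossible. Thus $a$ is ideal with $\C(a)=\Omega$. The set $\C(f)$ is the strict epigraph of $-b/a$, so $b/a$ is concave and nondecreasing.

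Conversely, under the stated conditions the set $\{x\in\C(a):x_i+b/a>0\}$ is nonempty, open, convex and increasing, and $f>0$ on it. Let $x$ be a boundary point. If $x\in\C(a)$, then $f(x)=0$. Otherwise $a(x)=0$ and $f(x)=b(x)\ge0$. If $b(x)>0$, then $(b/a)(x+t\one)\to+\infty$ as $t\downarrow0$, contradicting monotonicity. So $f(x)=0$ in this case too.
\end{proof}

\begin{lemma}\label{lem:two}
Let $f$ be ideal and $i\ne j$. Then $(\partial_i+\partial_j)f$ is ideal or zero. If $\partial_if$ and $\partial_jf$ are nonzero and $\partial_i\partial_jf=0$, then they are positive multiples of each other.
\end{lemma}

\begin{proof}
Write $f=ax_ix_j+bx_i+cx_j+d$, where $a,b,c,d$ involve neither $x_i$ nor $x_j$.

Suppose that $a\ne0$. By Lemma \ref{lem:one}, the polynomials $ax_j+b$ and $ax_i+c$ are ideal. By the same lemma, $a$ is ideal and $b/a$, $c/a$ are concave and nondecreasing on $\C(a)$. Then so is $x_j+(b+c)/a$, and the converse direction of the lemma shows that $a(x_i+x_j)+b+c$ is ideal.

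Suppose that $a=0$. We may assume that $b$ and $c$ are nonzero. The function $(cx_j+d)/b$ is nondecreasing on $\C(b)$, a set invariant under translation along $e_j$. Dividing by $|x_j|$ and letting $x_j\to\pm\infty$, we see that both $c/b$ and $-c/b$ are nondecreasing. Any two points of $\C(b)$ have a common upper bound, so $c/b$ is constant. The constant is positive because $b,c>0$ on $\C(f)$.
\end{proof}

The next proof uses the device of Borcea and Br\"and\'en \cite{BB} of encoding an operator by a polynomial in a second set of variables.

\begin{proposition}\label{prop:closure}
Let $f$ be ideal and $I\subset V$. Let $q(w)=\sum_{S\subset I}\mu(S)\prod_{i\in S}w_i$ be nonzero, homogeneous and real stable, with $\mu\ge0$. Then
$P=\sum_S\mu(S)\,\partial^{I\setminus S}f$
is ideal or zero. In particular, $D_If$ is ideal or zero, and in the first case $\C(f)\subset\C(D_If)$.
\end{proposition}

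\begin{proof}
By (c) and Lemma \ref{lem:two}, the polynomial
\begin{equation}\label{eq:glue}
G(x,w)=\prod_{i\in I}(\partial_{x_i}+\partial_{w_i})\,\bigl[f(x)q(w)\bigr]
\end{equation}
is ideal or zero. It is annihilated by each $\partial_{x_i}-\partial_{w_i}$, because $fq$ is multi-affine. Also $G(x,0)=P(x)$. Thus $G(x,w)=P(x+w)$, and if $P\ne0$ then $P$ is ideal with $\C(P)=\{x:(x,0)\in\C(G)\}$.

The choice $q=e_{|I|-1}$ gives $P=D_If$. Every nonzero $\partial_if$ is positive on $\C(f)$ by \eqref{eq:sylvester}, so the inclusion follows from (a).
\end{proof}

\section{Interlacing families without real roots}\label{sec:family}

The following theorem takes the place of the common interlacing lemma of \cite{MSS1}. That lemma uses the second largest roots of the summands. We use instead the regions of the second derivatives $\partial_i\partial_jf$.

\begin{theorem}\label{thm:family}
Let $f$ be ideal, let $I\subset V$, and suppose that $I'=\{i\in I:\partial_if\ne0\}$ is nonempty. Then $D_If$ is ideal and
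\[
\bigcap_{i\in I'}\C(\partial_if)\ \subset\ \C(D_If)\ \subset\ \bigcup_{i\in I'}\C(\partial_if).
\]
\end{theorem}

\begin{proof}
The intersection is nonempty, convex and increasing, and $D_If>0$ on it. So $D_If$ is ideal by Proposition \ref{prop:closure}, and the first inclusion follows from (a).

Suppose that some $x\in\C(D_If)$ lies outside the union. Move from $x$ in the direction $\one$, and let $y$ be the last point outside the union. Then $y\in\C(D_If)$, and $y\in\overline{\C(\partial_if)}$ for some $i\in I'$. Since $D_If(y)>0$, there is a $j\in I'$ with $\partial_jf(y)>0$.

For small $t>0$, the point $y_t=y+t\one$ lies in $\C(\partial_if)$ and satisfies $\partial_jf(y_t)>0$. We claim that $y_t\in\C(\partial_jf)$. If $\partial_i\partial_jf=0$, then either $i=j$ or Lemma \ref{lem:two} applies, and the two regions coincide. Otherwise \eqref{eq:sylvester}, applied to $\partial_if$, gives $y_t\in\C(\partial_i\partial_jf)$. Applied to $\partial_jf$, it then gives the claim.

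Thus $y\in\overline{\C(\partial_jf)}$ and $\partial_jf(y)>0$. By (b), $y\in\C(\partial_jf)$, contrary to the choice of $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
Let $D=D_{[n]}$. For $|U|\ge m$, put
\[
\rho_m(U)=\maxroot\chi^{(|U|-m)}[A[U]] .
\]
The polynomial $D^{|U|-m}f_{A[U]}$ is ideal and nonconstant, and its value at $t\one$ is $\chi^{(|U|-m)}[A[U]](t)$. So $\rho_m(U)$ exists by (d).

If $|U|>m$, apply Theorem \ref{thm:family} to $D^{|U|-m-1}f_{A[U]}$ with $I=U$. Since $\partial_if_{A[U]}=f_{A[U\setminus i]}$, restricting to the line $\R\one$ gives
\begin{equation}\label{eq:step}
\min_{i\in U}\rho_m(U\setminus i)\ \le\ \rho_m(U)\ \le\ \max_{i\in U}\rho_m(U\setminus i).
\end{equation}
Start from $U=[n]$ and iterate either inequality. When $|U|=m$ we have $\rho_m(U)=\lambda(A[U])$.
\end{proof}

\begin{remark}
By \eqref{eq:step}, it suffices to delete at each stage the index minimizing $\rho_m(U\setminus i)$. This takes $O(n^2)$ computations of a characteristic polynomial and of a largest real root. Lemma \ref{lem:det} also holds for Hermitian matrices, so the argument reproves Theorem \ref{thm:rav}.
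\end{remark}

The uniform distribution on $m$-sets may be replaced by any homogeneous strongly Rayleigh measure, as Anari and Oveis Gharan \cite{AO} did in the Hermitian setting.

\begin{corollary}
Let $A$ be essentially nonnegative, and let $\mu$ be a probability measure on the $m$-subsets of $[n]$, $m\ge1$, with real stable generating polynomial $q$. Then some $S$ with $\mu(S)>0$ satisfies
\[
\lambda(A[S])\le\maxroot\sum_{S'}\mu(S')\,\chi[A[S']].
\]
\end{corollary}

\begin{proof}
Form $G$ as in \eqref{eq:glue}, with $f=f_A$ and $I=[n]$. If $t$ exceeds the stated root, then $(t\one,0)\in\C(G)$. Apply Theorem \ref{thm:family} to each factor $\partial_{x_i}+\partial_{w_i}$ in turn. We obtain a set $S$ with $(t\one,0)\in\C(f_{A[S]}\cdot\partial^Sq)$. By (c), $\mu(S)=\partial^Sq(0)>0$ and $\lambda(A[S])<t$. There are finitely many sets $S$, so we may let $t$ decrease to the root.
\end{proof}

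\section{The barrier method}\label{sec:barrier}

The barrier argument of Batson, Spielman and Srivastava \cite{BSS}, in the form used in \cite{Rav}, needs the concavity of $p/p'$ to the right of the roots. For real rooted $p$ this comes from partial fractions. Here it comes from the convexity of $\C(f)$.

\begin{lemma}\label{lem:slope}
Let $f$ be ideal with $D_If\ne0$. Then $h=f/D_If$ is positive and concave on $\C(f)$. If $x\in\C(f)$ and $0\le s<h(x)$, then
\[
x-s\one_I\in\C(f)\qquad\text{and}\qquad h(x-s\one_I)\ge h(x)-s .
\]
\end{lemma}

\begin{proof}
Whenever $\partial_if\ne0$, the function $u_i=f/\partial_if$ is positive and concave on $\C(f)$, by Lemma \ref{lem:one}. We have $h=(\sum u_i^{-1})^{-1}$, and this expression is concave and increasing in the positive numbers $u_i$. Hence $h$ is concave.

Let $\phi(t)=f(x+t\one_I)$, and let $(t_0,\infty)$ be the interval on which $x+t\one_I\in\C(f)$. There $\phi/\phi'$ is positive and concave. If $t_0=-\infty$, it would be constant, which is impossible for a polynomial $\phi$. So $t_0$ is a root of $\phi$, of some multiplicity $\nu\ge1$, and $\phi/\phi'\sim(t-t_0)/\nu$ near $t_0$. By concavity, $\phi/\phi'$ has slope at most $1$ on $(t_0,\infty)$. This gives $h(x)\le-t_0$, and both assertions follow.
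\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Let $p_j=\chi^{(j)}[A]$, $r_j=\maxroot p_j$ and $h_j=p_j/p_{j+1}$. Lemma \ref{lem:slope} applies to $D^jf_A$ on the line $\R\one$, and $r_{j+1}\le r_j$ by Proposition \ref{prop:closure}. Fix
\[
0<\delta<h_0(b)=1/\Tr(bI-A)^{-1},
\]
and put $b_j=b-j\delta$. We show by induction that $b_j>r_j$ and $h_j(b_j)>\delta$ for $0\le j\le n-1$.

Assume this for some $j\le n-2$. By Lemma \ref{lem:slope}, $b_{j+1}>r_j\ge r_{j+1}$. By concavity,
\[
\delta<h_j(b_j)\le h_j(b_{j+1})+\delta\,h_j'(b_{j+1}).
\]
Now $1-h_j'=h_j/h_{j+1}$, and both $h_j$ and $h_{j+1}$ are positive at $b_{j+1}$. So the last inequality says that $h_{j+1}(b_{j+1})>\delta$, completing the induction.

One more application of Lemma \ref{lem:slope} gives $r_k<b_k-\delta=b-(k+1)\delta$. Let $\delta$ increase to $h_0(b)$.
\end{proof}

\section{A Kadison--Singer theorem for nonnegative matrices}\label{sec:KS}

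We use one determinant for each class, and let every index choose the determinant from which it is deleted. This is the principal submatrix approach to paving of Leake and Ravichandran \cite{LR}, adapted to complements of classes.

To locate the region of the resulting polynomial, we expand along directed cycles and bound ratios by induction, in the manner of Shearer \cite{She} and of Scott and Sokal \cite{SS}. Mohanty and O'Donnell \cite{MO} used cycle expansions for a related purpose with undirected graphs.

Put $M_j=2(r-1)\varepsilon\,(bI-A_j)$. It can be written as $sI-N$ with $N$ nonnegative and of spectral radius less than $s$. The principal minors of $M_j$ are positive. For $i\in U\subset[n]$, the Neumann series gives
\begin{equation}\label{eq:green}
g_j(i,U):=\frac{\det M_j[U\setminus i]}{\det M_j[U]}=\bigl(M_j[U]^{-1}\bigr)_{ii}\le\bigl(M_j^{-1}\bigr)_{ii}\le\frac1{2(r-1)} .
\end{equation}

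We work with variables $x_{ij}$, for $i\in[n]$ and $j\in[r]$. Let $X_j=\diag(x_{1j},\dots,x_{nj})$ and $D_i=\sum_j\partial_{ij}$. Expanding a determinant according to the cycle through $i\in U$ gives
\begin{equation}\label{eq:cycle}
\begin{split}
\det(M_j+X_j)[U]={}&\bigl((M_j)_{ii}+x_{ij}\bigr)\det(M_j+X_j)[U\setminus i]\\
&-\sum_\gamma w_j(\gamma)\det(M_j+X_j)[U\setminus\gamma].
\end{split}
\end{equation}
The sum runs over the directed cycles $\gamma$ in $U$ of length at least $2$ that pass through $i$. The weight $w_j(\gamma)$ is the product of the entries of $-M_j$ along $\gamma$, so $w_j(\gamma)\ge0$.

A \emph{state} $\sigma=(U_1,\dots,U_r;B)$ is a list of subsets of $[n]$. To it we attach the polynomials
\[
F_\sigma=\prod_{j=1}^r\det(M_j+X_j)[U_j],\qquad f_\sigma=\Bigl(\prod_{i\in B}D_i\Bigr)F_\sigma,
\]
and the point $x^B$ with $x^B_{ij}=-1$ for $i\in B$ and $x^B_{ij}=0$ otherwise. Each $f_\sigma$ is ideal or zero, by Lemma \ref{lem:det} and Proposition \ref{prop:closure}. For $i\in U_j$, the derivative $\partial_{ij}f_\sigma$ is the polynomial of the state obtained by removing $i$ from $U_j$.

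The next proposition says that applying $D_i$ pays for a shift of all the variables $x_{i1},\dots,x_{ir}$ by $-1$.

\begin{proposition}\label{prop:states}
For every state $\sigma$, either $f_\sigma=0$ or $x^B\in\C(f_\sigma)$. Moreover, whenever $i\in U_j$,
\begin{equation}\label{eq:ratio}
\partial_{ij}f_\sigma(x^B)\le g_j(i,U_j)\,f_\sigma(x^B).
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $\sum_j|U_j|$. If $f_\sigma$ is constant, then it is zero or positive and there is nothing to prove.

Otherwise it is enough to prove \eqref{eq:ratio} for the pairs $(i,j)$ with $\partial_{ij}f_\sigma\ne0$. Indeed, such a pair exists, and $x^B\in\C(\partial_{ij}f_\sigma)$ by induction. Then \eqref{eq:ratio} gives $f_\sigma(x^B)>0$, and \eqref{eq:sylvester} gives $x^B\in\C(f_\sigma)$. For the remaining pairs, \eqref{eq:ratio} is then trivial.

Fix such a pair. Put $K=\prod_{l\in B\setminus i}D_l$, and define
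\[
L=K\quad\text{if }i\notin B,\qquad L=(D_i-\partial_{ij})K\quad\text{if }i\in B.
\]
Let $\sigma\setminus\gamma$ denote the state obtained by removing the vertices of $\gamma$ from $U_j$. The operator $L$ commutes with multiplication by $x_{ij}$, and it agrees with $\prod_{l\in B}D_l$ on polynomials that do not involve $x_{ij}$. Hence \eqref{eq:cycle} gives
\[
LF_\sigma=\bigl((M_j)_{ii}+x_{ij}\bigr)\,\partial_{ij}f_\sigma-\sum_\gamma w_j(\gamma)f_{\sigma\setminus\gamma}.
\]
Remove the vertices of $\gamma\setminus i$ from $U_j\setminus i$ one at a time, using the inductive hypothesis \eqref{eq:ratio} at each step. The factors $g_j$ telescope, and we get
\[
f_{\sigma\setminus\gamma}(x^B)\le\frac{\det M_j[U_j\setminus\gamma]}{\det M_j[U_j\setminus i]}\ \partial_{ij}f_\sigma(x^B).
\]
Substituting this, and using \eqref{eq:cycle} again with $X_j=0$, we find
\begin{equation}\label{eq:L}
LF_\sigma(x^B)\ge\Bigl(\frac1{g_j(i,U_j)}+x^B_{ij}\Bigr)\,\partial_{ij}f_\sigma(x^B).
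\end{equation}
If $i\notin B$, then $LF_\sigma=f_\sigma$ and $x^B_{ij}=0$, so this is \eqref{eq:ratio}.

Suppose that $i\in B$, and let $\psi=K\partial_{ij}F_\sigma$. Then
\[
f_\sigma=LF_\sigma+\psi,\qquad \partial_{ij}f_\sigma=D_i\psi .
\]
In particular $\psi\ne0$. It is the polynomial of the smaller state in which $i$ has been removed from both $U_j$ and $B$. By induction, $x^{B\setminus i}\in\C(\psi)$.

At most $r-1$ of the derivatives $\partial_{i1}\psi,\dots,\partial_{ir}\psi$ are nonzero. So the inductive hypothesis and \eqref{eq:green} give $\psi/D_i\psi\ge2$ at $x^{B\setminus i}$. Apply Lemma \ref{lem:slope} with $I=\{i\}\times[r]$ and $s=1$. It yields
\[
\psi(x^B)\ge D_i\psi(x^B)=\partial_{ij}f_\sigma(x^B).
\]
Adding this to \eqref{eq:L}, in which $x^B_{ij}=-1$, proves \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KS}]
Take $U_1=\dots=U_r=B=[n]$ and write $F=F_\sigma$. The product of all the variables has coefficient $1$ in $F$, so $D_1\cdots D_nF\ne0$. By Proposition \ref{prop:states},
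\[
-\one\in\C(D_1\cdots D_nF).
\]
Theorem \ref{thm:family} lets us replace $D_1$ by one of its summands $\partial_{1j_1}$ while keeping $-\one$ in the region. Do the same with $D_2,\dots,D_n$, and set $T_j=\{i:j_i=j\}$. We arrive at
\[
-\one\in\C\Bigl(\prod_{j=1}^r\det(M_j+X_j)[\,[n]\setminus T_j]\Bigr).
\]
By (c) and Lemma \ref{lem:det}, this means that $\lambda\bigl((I-M_j)[\,[n]\setminus T_j]\bigr)<0$ for every $j$. By the definition of $M_j$, this is the assertion of the theorem.
\end{proof}

\section{Optimization}\label{sec:opt}

It remains to estimate the resolvent and choose $b$ in our two applications.

\begin{proof}[Proof of Corollary \ref{cor:markov}]
We have $\lambda(Q)=0$ and $\pi_q(i)=q\,\bigl((qI-Q)^{-1}\bigr)_{ii}$. Let $N=\sum_i\pi_q(i)$ and $k=\lceil2N\rceil-1$. If $k\ge n$, take $T=[n]$. Otherwise Theorem \ref{thm:barrier}, with $b=q$, gives a set $T$ of size $k$ with
\[
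-\kappa(T)\le q-\frac{(k+1)q}{N}\le-q .
\]
For the second statement, use Theorem \ref{thm:KS} with $A_j=Q$, $b=q$ and $\varepsilon=\frac1{4(r-1)q}$.
\end{proof}

\begin{lemma}\label{lem:girth}
Under the hypotheses of Corollary \ref{cor:girth}, for all $b>1$ and all $i$,
\[
\bigl((bI-A)^{-1}\bigr)_{ii}\le\frac1{b-b^{1-g}} .
\]
\end{lemma}

\begin{proof}
Let $\Theta(z)$ be the weighted generating function of the walks that start at $i$ and end at their first return to $i$. Its coefficients are nonnegative, and they vanish in degrees below $g$. We have
\[
\sum_{\ell\ge0}(A^\ell)_{ii}z^\ell=\sum_{\ell\ge0}\Theta(z)^\ell .
\]
The left side is finite for $0\le z<1$. So $\Theta(1)\le1$, and hence $\Theta(z)\le z^g$ on $[0,1]$. Now take $z=1/b$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:girth}]
Combine Lemma \ref{lem:girth} with Theorem \ref{thm:barrier} for $k=\lfloor cn\rfloor$, or with Theorem \ref{thm:KS} for $c=\frac1{2r-2}$. In both cases the bound obtained is
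\[
b-c\,(b-b^{1-g})=(1-c)\,b+c\,b^{1-g},\qquad b>1 .
\]
The minimum is at $b^g=(g-1)c/(1-c)$, which exceeds $1$ because $c>1/g$. The minimum value is $\gamma_g(c)$.
\end{proof}

\section{Conclusion}

We close with a fractional form of Theorem \ref{thm:KS} and a discussion of the constants.

\subsection{Sampling one index at a time}

If we ask only for a random set that uses each index rarely, rather than for a partition, nothing is lost in the constant. The procedure below is similar in spirit to online row sampling \cite{CMP}.

\begin{proposition}\label{prop:random}
Let $A$ be essentially nonnegative, $b>\lambda(A)$ and $\delta>0$. There is a random set $T\subset[n]$ such that $\lambda(A[\,[n]\setminus T])<b-\delta$ always holds, and
\[
\mathbb P(i\in T)\le\delta\,\bigl((bI-A)^{-1}\bigr)_{ii}\quad\text{for all }i .
\]
\end{proposition}

\begin{proof}
Start with $M=bI-A$ and visit the indices in order. Let $R$ be the inverse of the current matrix, padded with zeros at the deleted indices. At index $i$, put $p=\delta R_{ii}$. With probability $\min(p,1)$, delete row and column $i$ and put $i$ in $T$. Otherwise subtract $\delta$ from $M_{ii}$, which multiplies the determinant by $1-p>0$.

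By \eqref{eq:sylvester}, both moves preserve the condition $\lambda(-M)<0$. Hence $R$ stays entrywise nonnegative, and the final matrix has the required property. The two moves change $R$ by
\[
-\frac{Re_ie_i^{\mathsf T}R}{R_{ii}}\qquad\text{and}\qquad\frac{\delta\,Re_ie_i^{\mathsf T}R}{1-p},
\]
respectively. The expected change is zero if $p<1$, and entrywise nonpositive if $p\ge1$. So when $i$ is visited, the expectation of $R_{ii}$ is at most its initial value.
\end{proof}

This gives a second proof of the last sentence of Theorem \ref{thm:barrier}, though not of the bound on the root. With $\delta=1/(r\varepsilon)$, it gives a random set containing each index with probability at most $1/r$.

\subsection{Tightness of bounds}

Theorem \ref{thm:select} holds with equality whenever all principal submatrices of size $m$ have the same top eigenvalue. Directed cycles are examples. So is the matrix $A=J/n$, where $J$ is the matrix of all ones.

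For $A=J/n$ we have $\lambda(A[S])=|S|/n$. For fixed $b>1$, the diagonal entries of $(bI-A)^{-1}$ tend to $1/b$ as $n\to\infty$. Take $k=\lfloor cn\rfloor$, let $n\to\infty$ and then let $b\downarrow1$. Both sides of the inequality in Theorem \ref{thm:barrier} tend to $1-c$. Thus the factor $k+1$ cannot be multiplied by any constant larger than $1$.

Every partition into $r$ classes has a class of size at most $n/r$. The same example therefore shows that the constant in Theorem \ref{thm:KS} cannot exceed $1/r$.

The threshold $1/g$ in the first part of Corollary \ref{cor:girth} is also exact. A disjoint union of directed $g$-cycles keeps spectral radius $1$ until $n/g$ vertices have been deleted. We do not claim that $\gamma_g(c)$ is optimal for fixed $g$.

For $r\ge3$ we have not determined the best constant in Theorem \ref{thm:KS}. It lies between $\frac1{2(r-1)}$ and $\frac1r$, and Proposition \ref{prop:random} suggests the upper value. Our proof also gives no polynomial time algorithm for finding the partition.

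\end{document}
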